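# Recovering the linear span of large covariance matrices from one observation per group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the linear span of the covariance matrices of $q$ centred Gaussian populations in $\mathbb R^p$, when the span has dimension at most $d$ and is otherwise arbitrary. If each population is observed only once, the span is not identifiable. We show that it can still be enclosed in an estimated subspace of bounded dimension, and that the smallest dimension for which this is possible has order $\min(d^4,p^2)$. For fixed $d\ge3$ and a sufficiently large fixed output dimension, the minimax rate is $p^2/q+p/\sqrt q+(p/q)^{1/4}$. A second observation per population removes both the inflation of the dimension and the last term. We also give a polynomial-time estimator that is consistent under the optimal condition $q/p^2\to\infty$. The main tool is a dimension-free stability theorem for representations of a quartic form as a sum of $d$ squares.

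**Keywords:** large covariance matrices, many-sample setting, dimensionality hypothesis, minimax rate, sums of squares.

## 1. Introduction

Information can be pooled across populations when their covariance matrices share some structure. For $p\times p$ covariance matrices $\Sigma_1,\dots,\Sigma_q$, three increasingly general structures are:

- (I) equality of the $\Sigma_i$;
- (II) proportionality of the $\Sigma_i$;
- (III) low dimensionality: the $\Sigma_i$ lie in an unknown linear space of dimension $d$.

Mei, Wang and Yao developed tests for (I) and (II) in [11], and for (III) in [12], in the many-sample setting where $q$ grows with $p$. Their dimensionality test uses $n\asymp p$ observations from each group and returns a decision about $d$. This raises two questions: how well can the span itself be recovered, and how much replication does this require?

With replication, one can apply a singular value decomposition to the sample covariance matrices, as in Soloveychik and Wiesel [13]. The difficult case is $n=1$. It covers independent data whose covariance changes at every observation, and grouped data whose labels are lost. The fourth moments then give only the quartic form $\sum_i(x^\top\Sigma_ix)^2$, and a quartic can be a sum of squares in many ways.

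Earlier work overcomes this ambiguity under further assumptions. Ge, Huang and Kakade [9] recover the span of the component covariances of a Gaussian mixture with randomly perturbed parameters. The decomposition methods of [5, 14] need genericity or a condition on the set of representations. For worst-case mixtures with $k$ components, Bakshi et al. [6] use higher moments and $p^{O(k)}$ observations. Anderson et al. [3] identify the loss of the span in the fourth moment as the central obstacle to clustering centred mixtures. They get around it by searching for directions of spectral separation.

In this paper we treat arbitrary spans, with no genericity, separation or eigengap assumption. All $q$ matrices may be distinct. The main conclusions are as follows, where the rates hold up to factors polynomial in $d$.

| | $n\ge2$ | $n=1$ |
|---|---|---|
| Output dimension for consistency | $d$ suffices | order $\min(d^4,p^2)$, necessary and sufficient |
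| Minimax rate | $\dfrac{p^2}{nq}+\dfrac{p}{n\sqrt q}$ | $\dfrac{p^2}{q}+\dfrac{p}{\sqrt q}+\Big(\dfrac pq\Big)^{1/4}$ |

The column $n=1$ is the main contribution (Theorems 2.5 and 2.6). The column $n\ge2$ parallels known rates for singular subspaces [7] and is included for comparison. We also show that, for $n=1$, an enclosing space of dimension polynomial in $d$ can be found in time polynomial in $p$, $q$ and $d$ (Theorem 2.8).

Section 2 states the results and gives the examples behind the lower bounds. Proofs are in Appendices A–F.

## 2. Main Results

### 2.1. Basic settings and assumptions

Let $\mathcal H$ be the space of symmetric $p\times p$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|_F$. Operator norms are written $\|\cdot\|$, and singular values $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_l=0$ for $l>p$. For a subspace $W\subset\mathbb R^p$, let $P_W$ be the orthogonal projection and $\mathcal H(W)=\{A\in\mathcal H:A=P_WAP_W\}$.

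The letters $c,C$ denote positive absolute constants. The notations $a\lesssim b$ and $a=O(b)$ both mean $|a|\le Cd^Cb$.

**Assumption 1.** The observations $x_{i,k}\sim\mathcal N(0,\Sigma_i)$, $1\le i\le q$, $1\le k\le n$, are independent.

**Assumption 2.** $\|\Sigma_i\|\le1$ for all $i$, and $\mathcal H_0=\operatorname{span}\{\Sigma_i\}$ has dimension at most $d$.

The loss of a subspace $\mathcal V\subset\mathcal H$ is
$$L(\mathcal V)=\frac1q\sum_{i=1}^q\operatorname{dist}(\Sigma_i,\mathcal V)^2 .$$
It is not divided by $p$, although $\|\Sigma_i\|_F^2$ is typically of order $p$.

The minimax risk $\mathcal R_n(D)$ is the infimum of those $t$ for which some, possibly randomized, estimator with $\dim\hat{\mathcal V}\le D$ satisfies $\mathbb P\{L(\hat{\mathcal V})>t\}\le1/4$ for every family obeying Assumption 2.

### 2.2. The population Gram operator

Write $A\otimes B$ for the operator $X\mapsto\langle B,X\rangle A$, and put $a\circ b=(ab^\top+ba^\top)/2$. We identify a self-adjoint operator $E=\sum_l\lambda_lA_l\otimes A_l$ on $\mathcal H$ with the tensor $E(a,b;c,e)=\langle a\circ b,E(c\circ e)\rangle$. Let $|E|_\infty$ be the supremum of $|E(a,b;c,e)|$ over unit vectors, and let $\|E\|_{HS}$ be the Hilbert–Schmidt norm. Define
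$$E^\sharp(X)=\sum_l\lambda_lA_lXA_l,\qquad \mathcal SE=E+2E^\sharp .$$
Then $\mathcal SE$ is the fully symmetric tensor
$$\mathcal SE(a,b;c,e)=E(a,b;c,e)+E(a,c;b,e)+E(a,e;b,c).\tag{2.1}$$

Let $\mathcal G_d$ be the set of operators $G=\sum_{l\le d}B_l\otimes B_l$ with $\sum_lB_l^2\preceq I$. By the Cauchy–Schwarz inequality, these satisfy $|G|_\infty\le1$ and $\|G^\sharp\|\le1$. For any $G=\sum_lB_l\otimes B_l$, put
$$\ell(G,\mathcal V)=\operatorname{tr}(P_{\mathcal V^\perp}G)=\sum_l\operatorname{dist}(B_l,\mathcal V)^2 .$$

The population Gram operator $G_0=q^{-1}\sum_i\Sigma_i\otimes\Sigma_i$ belongs to $\mathcal G_d$. Its range is $\mathcal H_0$, and $L(\mathcal V)=\ell(G_0,\mathcal V)$. By Isserlis' formula, the average fourth moment of the populations is $\mathcal SG_0$. We therefore need to know how much of the range of $G$ is determined by $\mathcal SG$. The ambiguity turns out to be confined to the subspace in the next lemma.

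**Lemma 2.1.** Let $\mathcal B\subset\mathcal H$ have dimension at most $d$, and let $\rho\ge1$ be an integer. There is a subspace $W\subset\mathbb R^p$ with $\dim W\le d\rho$ such that
$$\|BP_{W^\perp}\|\le d\,\sigma_{\rho+1}(B)\qquad\text{for all }B\in\mathcal B .$$

We call $W$ a *$\rho$-core* of $\mathcal B$. For $G\in\mathcal G_d$ with range $\mathcal B$ and an integer $j\ge1$, fix a $308jd$-core $W$ of $\mathcal B$ and define
$$\mathcal V_j(G)=\mathcal B+\mathcal H(W),\qquad\text{so that}\quad\dim\mathcal V_j(G)\le10^5j^2d^4 .$$
Put $\kappa_j=1-2^{-j}$ for $j<d$, and $\kappa_j=1$ for $j\ge d$.

**Theorem 2.2 (stability).** Let $G,G'\in\mathcal G_d$ and $\delta_0,\delta_1>0$ satisfy $|\mathcal S(G-G')|_\infty\le\delta_0$ and $\|\mathcal S(G-G')\|\le\delta_1$. Then, for every $j\ge1$,
$$\ell\big(G',\mathcal V_j(G)\big)\lesssim\delta_1+\delta_0^{\kappa_j/2}.$$

The space $\mathcal V_j(G)$ does not depend on $G'$, and the bound does not depend on $p$. The exact case is a statement about real polynomials.

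**Corollary 2.3.** Let $F(x)=\sum_{l\le d}(x^\top B_lx)^2$ be a real quartic form in any number of variables.

(a) The quadratic forms that occur in representations of $F$ as a sum of $d$ squares span a space of dimension at most $10^5d^4$.

(b) If every nonzero matrix in $\operatorname{span}\{B_l\}$ has rank greater than $308d$, then all these representations have the same operator $\sum_lB_l\otimes B_l$.

Example 1 below shows that the order $d^4$ in (a) is attained.

### 2.3. The sample fourth moment operator

Let $n=1$, write $x_i=x_{i,1}$, and define
$$\hat T=\frac1q\sum_{i=1}^q(x_ix_i^\top)\otimes(x_ix_i^\top).$$
Since $G_0$ can have eigenvalues of order $p$, the operator $\hat T$ need not be close enough to its mean. We compare it instead with a random perturbation of $G_0$.

**Lemma 2.4.** There are an absolute constant $C_0$ and a random operator $G^*\succeq0$ of rank at most $d$ such that the following hold together with probability at least $0.95$.

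(a) $L(\mathcal V)\le2\ell(G^*,\mathcal V)+C_0dp^2/q$ for all $\mathcal V$, and $\|\hat T-G^*\|\le C_0(1+dp^2/q)$.

(b) If $q\ge C_0dp^2$, then $G^*/4\in\mathcal G_d$ and
$$\|\hat T-\mathcal SG^*\|\le\epsilon_1:=\frac{C_0dp}{\sqrt q},\qquad|\hat T-\mathcal SG^*|_\infty\le\epsilon_0:=C_0d\Big(\sqrt{\frac pq}+\frac{p^2}q\Big).$$

(c) The ordered eigenvalues satisfy $|\lambda_l(\hat T)^{1/2}-\lambda_l(G_0)^{1/2}|^2\le C_0(1+p^2/q)$ for all $l$.

### 2.4. The estimator and its minimax properties

If $q<C_0dp^2$, let $\hat{\mathcal V}$ be the leading $d$-dimensional eigenspace of $\hat T$. Otherwise choose any $\hat G\in\mathcal G_d$ with
$$\|\hat T-4\mathcal S\hat G\|\le\epsilon_1,\qquad|\hat T-4\mathcal S\hat G|_\infty\le\epsilon_0,\tag{2.2}$$
and let $\hat{\mathcal V}=\mathcal V_j(\hat G)$. If there is no such $\hat G$, return $\{0\}$.

**Theorem 2.5 (critical dimension).** Let $n=1$.

(a) Let $m=\min(\lfloor d/3\rfloor,\lfloor\sqrt p\rfloor)\ge2$. If $D\le m^3(m-1)/4$, then $\mathcal R_1(D)\ge1/400$ for every $q\ge400d^2$.

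(b) If $D\ge10^5d^4$ and $q\ge p^2$, then $\mathcal R_1(D)\lesssim(p^2/q)^{1/8}$.

Consequently, the smallest $D$ for which $\mathcal R_1(D)\to0$ as $q\to\infty$ lies between $c\min(d^4,p^2)$ and $C\min(d^4,p^2)$.

**Theorem 2.6 (minimax rate).** Let $n=1$, $q\ge p$, and
$$\psi=\frac{p^2}q+\frac p{\sqrt q}+\Big(\frac pq\Big)^{1/4}.$$

(a) If $D\ge10^5j^2d^4$, then $\mathcal R_1(D)\lesssim\psi+\psi^{\kappa_j}$. If moreover $j\ge\min\{d,\log_2\log_2(4q)\}$, then $\mathcal R_1(D)\lesssim\psi$.

(b) If $d\ge3$, $p\ge C$ and $D\le p/5$, then $\mathcal R_1(D)\ge c\psi$.

In particular, $c\psi\le\mathcal R_1(D)\le Cd^C\psi$ whenever $d\ge3$, $p\ge C$ and $10^5d^6\le D\le p/5$.

The three terms of $\psi$ dominate for $p\le q\le p^2$, for $p^2\le q\le p^3$ and for $q\ge p^3$, respectively. The third regime is absent when there is any replication.

**Proposition 2.7.** Let $n\ge2$, $nq\ge p$ and $\phi=p^2/(nq)+p/(n\sqrt q)$. Then $\mathcal R_n(d)\le Cd^2\phi$. If $d\ge2$, $p\ge C$ and $D\le p/5$, then $\mathcal R_n(D)\ge c\phi$.

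The feasibility problem (2.2) is not convex. Consistency can nevertheless be achieved with eigendecompositions and random contractions of $\hat T$. We count real arithmetic operations and charge cubic time for an eigendecomposition.

**Theorem 2.8 (polynomial time).** Let $n=1$ and $q\ge p^2$. A randomized algorithm using at most $Cqp^4+Cd^Cp^6$ operations returns a subspace with $\dim\hat{\mathcal V}\le Cd^C$ such that, with probability at least $3/4$,
$$L(\hat{\mathcal V})\lesssim(p^2/q)^c .$$

For fixed $d\ge3$ and $p\to\infty$, Theorem 2.6(b) shows that no estimator of bounded dimension is consistent unless $q/p^2\to\infty$.

**Remark 1.** At the critical order $D\asymp d^4$, we obtain the rate $\psi$ only up to an arbitrarily small loss in its exponent. The exact rate is proved for $D\ge Cd^4\min(d,\log\log q)^2$. We have not optimized the powers of $d$ in the risk or the exponent in Theorem 2.8, and we do not know whether $\psi$ is attainable in polynomial time.

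### 2.5. The analysis of the lower bounds

The next lemma turns identities between sums of squares into indistinguishable statistical models.

**Lemma 2.9.** Suppose that $F(x)=\sum_{l\le k}(x^\top B_lx)^2\le|x|^4$ for all $x$. Let $\xi_1,\dots,\xi_q$ be independent and uniform on the unit sphere of $\mathbb R^k$, and put
$$\Sigma_i=\tfrac12I+\tfrac14\sum_l\xi_{il}B_l .$$
Then Assumption 2 holds with $d=k+1$. For $n=1$, the marginal law of the data depends on $B_1,\dots,B_k$ only through $F$. Moreover, with probability at least $1-4k^2/q$,
$$L(\mathcal V)\ge\frac1{32k}\sum_l\operatorname{dist}(B_l,\mathcal V+\mathbb RI)^2\quad\text{for all }\mathcal V.\tag{2.3}$$

*Proof.* We have $|\sum_l\xi_{il}\,x^\top B_lx|\le F(x)^{1/2}\le|x|^2$, so the eigenvalues of $\Sigma_i$ lie in $[1/4,3/4]$. By rotation invariance, the characteristic function of $x_i$ at $x$ is $e^{-|x|^2/4}\,\mathbb E\exp\{-\xi_{i1}F(x)^{1/2}/8\}$. Finally, $\mathbb E\|q^{-1}\sum_i\xi_i\xi_i^\top-I/k\|_F^2\le1/q$. Hence $q^{-1}\sum_i\xi_i\xi_i^\top\succeq I/(2k)$ with the stated probability, and this implies (2.3). ∎

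**Example 1 (the order $d^4$).** Split $m^2$ coordinates into $m$ blocks of size $m$, and let $F(x)=\sum_J|x_J|^4$, summed over the blocks. Choose a coordinate $a$, lying in block $K$, and a block $J\ne K$. Then
$$|x_K|^4+|x_J|^4=\tfrac12\big(|x_K|^2-|x_J|^2\big)^2+\tfrac12\big(|x_{K\cup J}|^2-2x_a^2\big)^2+\sum_{b\in K\cup J,\ b\ne a}\big(\sqrt2\,x_ax_b\big)^2 .$$
This uses a classical quadratic map between spheres; compare [15]. Each pair $(a,J)$ thus gives a representation of $F$ with $3m-1$ squares. Together these representations contain all $m^3(m-1)/2$ monomials $x_ax_b$ with $a$ and $b$ in different blocks.

**Example 2 (the fourth root).** For orthonormal $u,v$ and $0<t\le1$, write $y=u^\top x$ and $z=v^\top x$. Then
$$(y^2-tz^2)^2+\big(\sqrt{2t}\,yz\big)^2=(y^2)^2+(tz^2)^2 .$$
On the left, $v$ enters through a matrix of squared norm $t$. The quartic, however, depends on $v$ only at order $t^2$. So the square root in Theorem 2.2 cannot be removed.

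### 2.6. Comparison with the dimensionality test in [12]

For $n\asymp p$, the test in [12] detects outlying groups when their total squared distance from the main span exceeds $\sqrt q$ in order. This is an average of $q^{-1/2}$ per group, which is the second term of $\phi$. The diagonal of the sample Gram matrix used there requires replication.

The nonzero eigenvalues of $G_0$ are $p/q$ times those of the population Gram matrix in [12]. Let $n=1$ and $\theta=C_0(1+p^2/q)$, and suppose that the smallest positive eigenvalue of $G_0$ exceeds $4\theta$. By Lemma 2.4(c), the number of eigenvalues of $\hat T$ above $\theta$ then equals $\dim\mathcal H_0$ with probability at least $0.95$. When that eigenvalue has order $p$, it is enough that $p$ and $q/p$ be large.

A separation of constant order is necessary, however large $q$ is. For $p\ge3$, apply Lemma 2.9 to the identity
$$(x_1^2+x_2^2)^2+0^2=(x_1^2-x_2^2)^2+(2x_1x_2)^2 .$$
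It gives families of dimensions $2$ and $3$ with the same data distribution, although $\lambda_3(G_0)\to1/16$ in the second family.

## References

1. Adamczak, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.* 349, 195–200.
2. Ananyan, T. and Hochster, M. Strength conditions, small subalgebras, and Stillman bounds in degree $\le4$. arXiv:1810.00413.
3. Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P. K. and Steurer, D. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.
4. Awerbuch, B. and Kleinberg, R. (2004). Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*.
5. Bafna, M., Hsieh, J.-T., Kothari, P. K. and Xu, J. Polynomial-time power-sum decomposition of polynomials. arXiv:2208.00122.
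6. Bakshi, A., Diakonikolas, I., Jia, H., Kane, D. M., Kothari, P. K. and Vempala, S. S. Robustly learning mixtures of $k$ arbitrary Gaussians. arXiv:2012.02119.
7. Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46, 60–89.
8. Derksen, H. (2022). The G-stable rank for tensors and the cap set problem. *Algebra Number Theory* 16.
9. Ge, R., Huang, Q. and Kakade, S. M. Learning mixtures of Gaussians in high dimensions. arXiv:1503.00424.
10. Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics. *Inf. Inference* 11, 1389–1456.
11. Mei, T., Wang, C. and Yao, J. (2022). Many-sample tests for equality and proportionality hypotheses for covariance matrices between groups. Preprint.
12. Mei, T., Wang, C. and Yao, J. (2026). Many-sample tests for the dimensionality hypothesis for large covariance matrices among groups. arXiv:2602.12653.
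13. Soloveychik, I. and Wiesel, A. Joint covariance estimation with mutual linear structure. arXiv:1507.00123.
14. Taveira Blomenhofer, A. Unique powers-of-forms decompositions from simple Gram spectrahedra. arXiv:2305.06860.
15. Wood, R. (1968). Polynomial maps from spheres to spheres. *Invent. Math.* 5, 163–168.

## Appendix A. Auxiliary Lemmas

The first lemma is the classical argument for Auerbach bases and barycentric spanners [4].

**Lemma A.1.** A compact set $K$ in a finite-dimensional space contains a basis of its span in which every element of $K$ has coefficients in $[-1,1]$.

*Proof.* Choose a basis from $K$ with maximal absolute determinant and use Cramer's rule. ∎

**Lemma A.2.** Let $G\succeq0$ have rank at most $d$, and let $A$ be self-adjoint with $\|A-G\|\le\eta$. The leading $d$-dimensional eigenspace $\mathcal V$ of $A$ satisfies $\ell(G,\mathcal V)\le2d\eta$.

*Proof.* On $\mathcal V^\perp$, the quadratic form of $A$ is at most $\lambda_{d+1}(A)\le\eta$. So the compression of $G$ to $\mathcal V^\perp$ has norm at most $2\eta$ and rank at most $d$. ∎

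**Lemma A.3.** Let $E$ be self-adjoint of rank at most $r$. Suppose that $|E(a,b;v,v')|\le\gamma$ and $|E(a,v;b,v')|\le\gamma$ for all unit $a,b$ and all unit $v,v'\perp W$. Then $|\langle X,E^\sharp X\rangle|\le4r\gamma$ for every unit $X\perp\mathcal H(W)$.

*Proof.* Consider first any tensor $\Theta=\sum_{l\le r}M_l\otimes N_l$ of square matrices such that $\Theta(a,b)=\sum_l(a^\top M_lb)N_l$ has operator norm at most $\gamma$ for unit $a,b$. Apply Lemma A.1 to the set of these matrices $\Theta(a,b)$. The coefficients in the resulting basis are bilinear in $(a,b)$ and bounded by $1$. Hence $\Theta=\sum_{l\le r}M'_l\otimes N'_l$ with $\|M'_l\|\le1$ and $\|N'_l\|\le\gamma$. It follows that
$$\Big|\sum_l\operatorname{tr}(ZM_lZ'N_l)\Big|\le r\gamma\|Z\|_F\|Z'\|_F .$$

Now put $P=P_{W^\perp}$ and $Z=PX(I-P/2)$. Then $X=Z+Z^\top$, $Z=PZ$ and $\|Z\|_F\le1$. Writing $E=\sum_l\lambda_lA_l\otimes A_l$, we get
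$$\langle X,E^\sharp X\rangle=2\sum_l\lambda_l\operatorname{tr}(Z\,A_lP\,Z\,A_lP)+2\sum_l\lambda_l\operatorname{tr}(Z\,A_l\,Z^\top PA_lP).$$
The preceding bound applies to both sums. ∎

For a matrix $P$, write $R_P(a,b;c,e)=R(Pa,Pb;Pc,Pe)$. For a subspace $N$, write $R_N=R_{P_N}$. This operation commutes with $\mathcal S$ and does not increase rank, and $\|R_P\|_{HS}\le\|P\|^4\|R\|_{HS}$.

The next lemma is the key step. Its contraction argument is in the spirit of tensor scaling and G-stable rank [8].

**Lemma A.4.** Let $R$ be self-adjoint of rank at most $r$, with $|R|_\infty\le2$ and $|\mathcal SR|_\infty\le\delta$, where $0<\delta\le1$.

(a) There is a subspace $N$ of codimension at most $r^2$ with $|R_N|_\infty\le r\delta$.

(b) For each $j\ge1$, there is a subspace $N$ of codimension at most $73jr$ with $|R_N|_\infty\le8r^4\delta^{1-2^{-j}}$.

*Proof.* (a) For unit $u$, the matrix $R(uu^\top)$ is within $\delta$ in operator norm of $-2R^\sharp(uu^\top)$, which has rank at most $r$. Apply Lemma A.1 to $\{R(uu^\top):|u|=1\}$, obtaining at most $r$ vectors $u_t$. Let $U$ be the sum of the ranges of the matrices $R^\sharp(u_tu_t^\top)$. Then $\dim U\le r^2$ and $\|R(uu^\top)P_{U^\perp}\|\le r\delta$ for all unit $u$.

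By polarization and symmetry, $|R(a,b;c,e)|\le r\delta$ whenever one of the four unit vectors is orthogonal to $U$. This proves (a) with $N=U^\perp$. It also gives
$$|R-R_U|_\infty\le4r\delta.\tag{A.1}$$

(b) Put $\tau=r^4\delta$, so that $\|\mathcal SR_U\|_{HS}\le\tau$ and $\|R_U\|_{HS}\le2\tau/\delta$.

*Claim.* If $U'\subset U$ and $\|R_{U'}\|_{HS}=2\tau f$ with $f>2$, then some $U''\subset U'$ of codimension at most $73r$ in $U'$ satisfies $\|R_{U''}\|_{HS}\le2\tau\sqrt f$.

To prove the claim, work inside $U'$. Let $P$ be a contraction of $U'$, initially the identity, and put $E=R_P$. Then $\|\mathcal SE\|_{HS}\le\tau$. Write $E=\sum_{l\le r}\lambda_lA_l\otimes A_l$ with orthonormal $A_l$, and put $M=\sum_l\lambda_l^2A_l^2$. Since $|\operatorname{tr}(A_lA_kA_lA_k)|\le\operatorname{tr}(A_l^2A_k^2)$,
$$|\langle E,E^\sharp\rangle_{HS}|\le\sum_{l,k}\frac{\lambda_l^2+\lambda_k^2}2\operatorname{tr}(A_l^2A_k^2)=\operatorname{tr}\Big(M\sum_kA_k^2\Big)\le r\|M\| .$$
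If $\|E\|_{HS}>2\tau$, then
$$\|E\|_{HS}^2=\langle E,\mathcal SE\rangle_{HS}-2\langle E,E^\sharp\rangle_{HS}\le\tfrac12\|E\|_{HS}^2+2r\|M\| .$$
So a leading unit eigenvector $e$ of $M$ satisfies
$$\|E(e,\cdot\,;\cdot,\cdot)\|_{HS}^2=e^\top Me\ge\|E\|_{HS}^2/(4r).$$
Replace $P$ by $P(I-ee^\top/2)$. This halves $\det P$ and multiplies $\|E\|_{HS}^2$ by at most $1-3/(16r)$.

After $s\le1+(32r/3)\log f\le13r\log f$ such steps, we reach $\|R_P\|_{HS}\le2\tau$. Since $\|P\|\le1$ and $\det P=2^{-s}$, at most $8s\log2/\log f\le73r$ singular values of $P$ are below $f^{-1/8}$. Let $U''$ be spanned by the remaining left singular vectors. Then $P_{U''}=PQ$ with $\|Q\|\le f^{1/8}$. Hence $\|R_{U''}\|_{HS}=\|(R_P)_Q\|_{HS}\le2\tau\sqrt f$, which proves the claim.

Apply the claim $j$ times starting from $U$, stopping early if $f\le2$. We obtain $U_j\subset U$ with $\|R_{U_j}\|_{HS}\le2\tau\max(2,\delta^{-2^{-j}})$. By (A.1), $N=U_j\oplus U^\perp$ has the required property. ∎

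**Lemma A.5.** Let $\mathcal P$ be a fixed space, of dimension at most $h$, of homogeneous polynomials of degree $k\in\{2,3\}$. Write $\tilde f$ for the symmetric tensor of $f$. If $z_1,\dots,z_s$ are independent standard Gaussian vectors, then with probability at least $1-Ch^2/s$,
$$\|\tilde f\|_{HS}\le\max_i|f(z_i)|\quad\text{for all }f\in\mathcal P .$$

*Proof.* Take an $L^2$-orthonormal basis of $\mathcal P$. Its elements have fourth moments at most $3^6$, by Gaussian hypercontractivity. So its empirical Gram matrix $\hat\Gamma$ satisfies $\mathbb E\|\hat\Gamma-I\|_F^2\le3^6h^2/s$, and $\hat\Gamma\succeq I/2$ with the stated probability. Finally, the top Hermite component of $f$ gives $\mathbb Ef(z_1)^2\ge k!\,\|\tilde f\|_{HS}^2$. ∎

## Appendix B. Proofs of Lemma 2.1, Theorem 2.2 and Corollary 2.3

Separating off the variables on which low-rank quadrics depend is a familiar idea in commutative algebra [2]. Lemma 2.1 is a quantitative form of it.

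*Proof of Lemma 2.1.* For $\eta>0$, apply Lemma A.1 to $\{B\in\mathcal B:\eta\|B\|+\sigma_{\rho+1}(B)\le1\}$. Let $W_\eta$ be spanned by the $\rho$ leading singular vectors of each basis element. By homogeneity,
$$\|BP_{W_\eta^\perp}\|\le d\{\eta\|B\|+\sigma_{\rho+1}(B)\}\quad\text{for all }B\in\mathcal B .$$
Let $\eta\to0$ along a sequence for which $P_{W_\eta}$ converges. ∎

*Proof of Theorem 2.2.* Put $R=G-G'$, and let $\mathcal B,\mathcal B'$ be the ranges of $G,G'$. Let $W$ be the chosen $\rho$-core, with $\rho=308jd$. For a unit $X\perp\mathcal V_j(G)$ we have $GX=0$, and therefore
$$\langle X,G'X\rangle=-\langle X,RX\rangle\le\delta_1+2|\langle X,R^\sharp X\rangle|.\tag{B.1}$$
Since $G'$ has rank at most $d$, it suffices to bound the right side. As $\|R^\sharp\|\le2$, we may assume $\delta_0\le1$. Put $\gamma=\delta_0^{\kappa_j}$, so that $\delta_0\le\gamma\le1$. By Lemma A.3, it is enough to prove
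$$R(a,b;v,v')=O(\sqrt\gamma),\qquad R(a,v;b,v')=O(\sqrt\gamma)\tag{B.2}$$
for unit $a,b$ and unit $v,v'\perp W$. Fix such vectors.

*Step 1: a subspace on which $R$ is small.* Lemma A.4 with $r=2d$ gives a subspace of codimension at most $146jd$ on which $R$ is $O(\gamma)$. Here we use part (a) if $j\ge d$ and part (b) otherwise. Intersect this subspace with
$$\{y:\ y^\top Bz=0\text{ for all }B\in\mathcal B+\mathcal B'\text{ and }z\in\{a,b,v,v'\}\}.$$
The result $N$ has codimension at most $154jd=\rho/2$, and $|R_N|_\infty=O(\gamma)$. For unit $y\in N$ and $z,z'\in\{a,b,v,v'\}$, we have $R(y,z;y,z')=0$. Thus (2.1) gives
$$|R(y,y;z,z')|\le\delta_0.\tag{B.3}$$

*Step 2: a copy of a test matrix inside $N$.* Let $X$ be $vv^\top$ or $a\circ v\pm b\circ v'$. The matrix $B-P_NBP_N$ has rank at most $\rho$. So, for $B\in\mathcal B$,
$$|\langle B,X\rangle|\le2\|BP_{W^\perp}\|\le2d\,\sigma_{\rho+1}(B)\le2d\|P_NBP_N\| .$$
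By the Hahn–Banach theorem, there is $X'\in\mathcal H(N)$ of nuclear norm at most $2d$ with $\langle B,X'\rangle=\langle B,X\rangle$ for all $B\in\mathcal B$. Put $X''=X-X'$, so that $GX''=0$.

Expand $X'$ in its eigenvectors. Step 1 shows that $\langle X',RX'\rangle$, $\langle X',RX\rangle$ and $\langle X',R(a\circ b)\rangle$ are all $O(\gamma)$. Hence
$$0\le\langle X'',G'X''\rangle=-\langle X,RX\rangle+O(\gamma),\tag{B.4}$$
$$|\langle a\circ b,RX\rangle|=|\langle a\circ b,G'X''\rangle|+O(\gamma)\le\langle X'',G'X''\rangle^{1/2}+O(\gamma).\tag{B.5}$$
The last inequality uses $G'\succeq0$ and $|G'|_\infty\le1$.

*Step 3: positivity.* Take $X=vv^\top$. By (2.1), $|\langle X,RX\rangle|\le\delta_0/3$. So (B.4) and (B.5) give $R(a,b;v,v)=O(\sqrt\gamma)$. This holds for all unit $a,b$ and all unit $v\perp W$, and polarization in $v$ proves the first half of (B.2).

Next, (2.1) gives
$$2R(a,v;a,v)=\mathcal SR(a,a;v,v)-R(a,a;v,v)=O(\sqrt\gamma),$$
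and likewise for $(b,v')$. Now (B.4) with $X=a\circ v\pm b\circ v'$ yields
$$\pm2R(a,v;b,v')\le-R(a,v;a,v)-R(b,v';b,v')+O(\gamma)=O(\sqrt\gamma).$$
This proves the second half. ∎

*Proof of Corollary 2.3.* The symmetric tensor $\mathcal SG$ has quartic form $3F$, so $F$ determines it. Any two representations can be scaled into $\mathcal G_d$ by a common factor without changing their ranges. Part (a) follows from Theorem 2.2 with $j=1$ and $\delta_0,\delta_1\to0$.

In (b), compactness gives a finite $K$ with $\|B\|\le K\sigma_{308d+1}(B)$ on $\mathcal B$. Steps 1–3 then apply with $W=\{0\}$ and constants depending on $K$. Letting $\delta_0\to0$ in (B.2) gives $R=0$. ∎

## Appendix C. Proof of Lemma 2.4

We use two published inequalities.

**(F1)** [1, Theorem 1]. Let $X_1,\dots,X_N\in\mathbb R^M$ be independent, with $N\ge M$, and let $K\ge1$. Suppose that $\mathbb E\exp(|\langle X_i,y\rangle|/K)\le2$ for all $i$ and all unit $y$, and that $\mathbb P\{\max_i|X_i|>K(MN)^{1/4}\}\le e^{-\sqrt M}$. Then, with probability at least $1-2e^{-c\sqrt M}$,
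$$\Big\|\sum_i(X_iX_i^\top-\mathbb EX_iX_i^\top)\Big\|\le CK^2\sqrt{MN}.$$

**(F2)** [10, Theorem 3.1]. If $Y_1,\dots,Y_q$ are independent and centred with $\mathbb E\exp(|Y_i|^{1/2})\le2$, then $\mathbb P\{|\sum_iY_i|>C(\sqrt{qt}+t^2)\}\le2e^{-t}$ for $t>0$.

For later use, let $S_i$ be the sample covariance matrix of $h\ge1$ observations from group $i$, and put $\Xi_i=S_i-\Sigma_i$. The unit marginals of $\sqrt h\,\Xi_i$ are centred Gaussian quadratic forms of variance at most $2$, so they are uniformly subexponential.

We also have $\mathbb P(\sqrt h\|\Xi_i\|_F>Ct)\le e^{-t}$ for $t\ge p$. Indeed, the whitened matrix $S^0$ satisfies $\|\Xi_i\|_F\le\|S^0-I\|_F$, and $\|S^0-I\|\le C(\sqrt{t/h}+t/h)$ outside an event of probability $e^{-t}$. If $h\ge p$, use $\|S^0-I\|_F\le\sqrt p\|S^0-I\|$. Otherwise use $\|S^0-I\|_F\le\sqrt h\|S^0\|+\sqrt p$.

Thus (F1) applies with $M=Cp^2$ and $N=\max(q,M)$, after padding with zero coordinates and zero vectors. With probability at least $0.99$,
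$$\Big\|\frac1q\sum_i(\Xi_i\otimes\Xi_i-\mathbb E\,\Xi_i\otimes\Xi_i)\Big\|\le\frac Ch\Big(\frac p{\sqrt q}+\frac{p^2}q\Big).\tag{C.1}$$

By the singular value decomposition, $\Sigma_i=\sum_l\xi_{il}B_l$ with at most $d$ terms and $q^{-1}\sum_i\xi_{il}\xi_{ik}=1_{\{l=k\}}$. Then $G_0=\sum_lB_l\otimes B_l$. Define
$$Z_l=\frac1q\sum_i\xi_{il}\Xi_i,\qquad\zeta^2=\sum_l\|Z_l\|_F^2,\qquad G^*=\sum_l(B_l+Z_l)\otimes(B_l+Z_l).$$
Since $\mathbb E\|\Xi_i\|_F^2\le2p^2/h$, Markov's inequality gives $\zeta^2\le200dp^2/(hq)$ with probability at least $0.99$. Clearly $L(\mathcal V)\le2\ell(G^*,\mathcal V)+2\zeta^2$. Expanding the products gives
$$\frac1q\sum_iS_i\otimes S_i=G^*-\sum_lZ_l\otimes Z_l+\frac1q\sum_i\Xi_i\otimes\Xi_i.\tag{C.2}$$

Now let $h=1$. The last term of (C.2) has mean $2G_0^\sharp$, so by (C.1) its norm is at most $C(1+p^2/q)$. This proves (a). It also proves (c), by Weyl's inequality for the singular values of the arrays with rows $S_i/\sqrt q$ and $\Sigma_i/\sqrt q$.

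For (b), we have $\zeta\le1$, so $\sum_l(B_l+Z_l)^2\preceq4I$. The Cauchy–Schwarz inequality gives $\|(G^*)^\sharp-G_0^\sharp\|\le2\zeta+\zeta^2$. With (C.1) and (C.2), this proves the operator norm bound.

The symmetric tensor $\hat T-\mathcal SG^*$ has quartic form $g(v)-3\sum_l(v^\top Z_lv)^2$, where
$$g(v)=\frac1q\sum_i\big\{(v^\top x_i)^4-6(v^\top\Sigma_iv)(v^\top x_i)^2+3(v^\top\Sigma_iv)^2\big\}.$$
For fixed unit $v$, the summands are centred and satisfy (F2) after division by an absolute constant. Take $t=Cp$ and a union bound over a $1/8$-net of the sphere with at most $17^p$ points. With probability at least $0.99$, this gives $|g|\le C(\sqrt{p/q}+p^2/q)$ on the net.

By Banach's theorem, the norm $|\cdot|_\infty$ of a symmetric tensor equals the maximum modulus of its polynomial on the sphere. For $g$, this maximum is therefore at most twice the maximum on the net. Adding $3\zeta^2$ completes the proof. ∎

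## Appendix D. Proofs of the upper bounds

*Theorem 2.6(a).* Work on the event of Lemma 2.4. If $q<C_0dp^2$, part (a) of that lemma and Lemma A.2 give $L(\hat{\mathcal V})\lesssim p^2/q$.

Otherwise $G^*/4$ is feasible in (2.2). Apply Theorem 2.2 with $G=\hat G$ and $G'=G^*/4$. Since $\epsilon_1\lesssim\psi$ and $\epsilon_0^{1/2}\lesssim\psi$,
$$L(\hat{\mathcal V})\lesssim\epsilon_1+\epsilon_0^{\kappa_j/2}+p^2/q\lesssim\psi+\psi^{\kappa_j}.$$
If $j\ge d$, then $\kappa_j=1$. If $j\ge\log_2\log_2(4q)$, then $\psi\ge q^{-1/4}$ implies $\psi^{\kappa_j}\le2\psi$. ∎

*Theorem 2.5(b).* Take $j=1$ above and note that $\psi\le3(p^2/q)^{1/4}$ for $q\ge p^2$. For the last assertion of the theorem, note also that $\hat{\mathcal V}=\mathcal H$ has zero loss and dimension at most $p^2$. ∎

*Proposition 2.7, upper bound.* In each group, form sample covariance matrices $S_i'$ and $S_i''$ from disjoint sets of $\lfloor n/2\rfloor$ observations. Put $S_i=(S_i'+S_i'')/2$ and $\Xi_i^-=(S_i'-S_i'')/2$. Then $\Xi_i^-$ has the same covariance operator as $\Xi_i=S_i-\Sigma_i$, and it also satisfies (C.1).

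By (C.2), with probability at least $0.95$, the operator $q^{-1}\sum_i(S_i\otimes S_i-\Xi_i^-\otimes\Xi_i^-)$ is within $Cd\phi$ of $G^*$. By Lemma A.2, its leading $d$-dimensional eigenspace has loss at most $Cd^2\phi$. ∎

## Appendix E. Proofs of the lower bounds

We use random families $\{\Sigma_i\}$. The worst-case failure probability is at least the average one. Write $\mathcal V'=\hat{\mathcal V}+\mathbb RI$.

*Theorem 2.5(a).* Choose $(a,J)$ uniformly in Example 1, and use Lemma 2.9 with $k=3m-1$. The data, and hence $\mathcal V'$, are independent of $(a,J)$.

The $n_0=m^3(m-1)/2$ matrices $E_{ab}=\sqrt2\,e_a\circ e_b$, with $a,b$ in different blocks, are orthonormal and orthogonal to $I$. The projection of $\mathcal V'$ on their span has dimension at most $D\le n_0/2$. So their squared distances from $\mathcal V'$ sum to at least $n_0/2$.

It follows that $\Delta=\sum_{b\in J}\operatorname{dist}(E_{ab},\mathcal V')^2$ has mean at least $m/2$. Since $\Delta\le m$, we get $\mathbb P(\Delta\ge m/4)\ge1/3$. By (2.3), $L(\hat{\mathcal V})\ge1/384$ with probability at least $1/3-1/100>1/4$.

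When $m<2$, the last assertion of the theorem reduces to the fact that $D=0$ is not enough. ∎

The remaining bounds use three standard facts.

1. If $\omega$ is uniform on the unit sphere of $\mathbb R^M$ and $\dim V\le M/4$, then $\mathbb P\{\operatorname{dist}(\omega,V)^2<1/2\}\le e^{-M/16}$. This is a Chernoff bound for two independent chi-squared variables.

2. (Fano's inequality.) Suppose $\mathrm{KL}(P_\omega\|P_0)\le\kappa$ for all $\omega$. If each fixed output succeeds with prior probability at most $e^{-h}$, then any estimator succeeds with probability at most $(\kappa+\log2)/h$.

3. If $\|A\|\le1/2$ and $t=\|A\|_F^2$, then
$$\mathrm{KL}\Big(\tfrac12\mathcal N(0,I+A)^{\otimes n}+\tfrac12\mathcal N(0,I-A)^{\otimes n}\,\Big\|\,\mathcal N(0,I)^{\otimes n}\Big)\le C\min(nt,n^2t^2).\tag{E.1}$$
The first bound follows from convexity. The second follows from $\mathrm{KL}\le\log(1+\chi^2)$ and
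$$1+\chi^2=\tfrac12\det(I-A^2)^{-n/2}+\tfrac12\det(I+A^2)^{-n/2}\le e^{Cnt^2}\cosh(nt/2).$$

*The terms $p^2/(nq)$ and $p/(n\sqrt q)$, for all $n\ge1$.* Let $\Omega$ be uniform on the unit sphere of $\mathcal H$, conditioned on $\|\Omega\|\le C/\sqrt p$. This event has probability at least $1/2$. Put
$$t=c_1\max\{p^2/(nq),\,p/(n\sqrt q)\}\le c_1p,\qquad\Sigma_i=\tfrac12(I+s_i\sqrt t\,\Omega),$$
where the $s_i$ are independent random signs. For small $c_1$, we have $\|\sqrt t\,\Omega\|\le1/2$, and Assumption 2 holds with $d=2$.

By (E.1), the total divergence from the model $\Sigma_i=I/2$ is at most $Cc_1p^2$. For small $c_1$ and large $p$, facts 1 and 2 show that $\operatorname{dist}(\Omega,\mathcal V')^2\ge1/2$ with probability at least $1/2$. On this event $L(\hat{\mathcal V})\ge t/8$. This proves the lower bound in Proposition 2.7 and the first two terms in Theorem 2.6(b).

*The term $(p/q)^{1/4}$, for $n=1$.* Fix a unit vector $u$, let $v$ be uniform on the unit sphere of $u^\perp$, and put $t=c_1(p/q)^{1/4}$. Use Lemma 2.9 with
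$$B_1=uu^\top-t\,vv^\top,\qquad B_2=\sqrt{2t}\;u\circ v .$$
By Example 2, the data have the same law, given $v$, as under
$$\Sigma_i=\tfrac12I+\tfrac14\xi_{i1}uu^\top+\tfrac t4\xi_{i2}vv^\top .$$
Given $\xi_{i1}$, the sign of $\xi_{i2}$ is uniform. Applying (E.1) on $u^\perp$ and using convexity, we find that the total divergence from the case $t=0$ is at most $Cqt^4=Cc_1^4p$.

The matrix $B_2/\sqrt t$ is uniform on the unit sphere of a space of dimension $p-1$. Project $\mathcal V'$ on this space and apply facts 1 and 2. We get $\operatorname{dist}(B_2,\mathcal V')^2\ge t/2$ with probability at least $1/2$. By (2.3), $L(\hat{\mathcal V})\ge t/128$ with probability at least $1/2-16/q>1/4$. ∎

## Appendix F. Proof of Theorem 2.8

Work on the event of Lemma 2.4. If $q\le C_0^2d^2p^2$, the leading $d$-dimensional eigenspace of $\hat T$ has loss $O(1)$, which suffices. Otherwise put $T=\hat T/4$, $\delta=\epsilon_1\le1$ and $G=G^*/4=\sum_lB_l\otimes B_l$. Then
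$$G\in\mathcal G_d,\qquad\|T-\mathcal SG\|\le\delta .$$
The algorithm uses a parameter $\eta\in[\delta,1]$, chosen at the end.

**Stage 1: reduction to a small block.** Compute the following.

- $\mathcal U_1$, the leading $d$-dimensional eigenspace of $T$, and $H=TP_{\mathcal U_1}$.
- $\mathcal U_2$, the span of the eigenvectors of $T-\mathcal SH$ whose eigenvalues exceed $2\eta$ in modulus.
- $W$, the span of the eigenvectors of $\sum_iA_i^2$ with eigenvalues above $\eta^2$, where $\{A_i\}$ is an orthonormal basis of $\mathcal U_1+\mathcal U_2$.
- $\mathcal U_3$, the leading $d$-dimensional eigenspace of $\Pi(T-2H^\sharp)\Pi$, where $\Pi$ is the projection on $\mathcal H(W)^\perp$.

Put $E=G-H$. Since $\|T-G\|\le3$, Weyl's inequality gives $\|T-H\|\le3$. So $\|E\|\le6$, $E$ has rank at most $2d$, and $\|\mathcal SE\|_{HS}\le18\sqrt{2d}$. As $\|T-\mathcal SH-\mathcal SE\|\le\eta$, we have $\dim\mathcal U_2\le648d\eta^{-2}$. Taking the trace of $\sum_iA_i^2$ gives
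$$m:=\dim W\le649d\eta^{-4}.$$

Let $u,v$ be unit vectors with $v\perp W$, and put $X=u\circ v$. The projection of $X$ on $\mathcal U_1+\mathcal U_2$ has squared norm $\sum_i(u^\top A_iv)^2\le\eta^2$. Hence
$$\|\mathcal SE(u\circ v)\|_F\lesssim\eta.\tag{F.1}$$
Put $X^\circ=X-P_{\mathcal U_1}X$. Then $EX^\circ=GX^\circ$. For unit $a,b$, the Cauchy–Schwarz inequality for $G$ gives
$$|E(a,b;u,v)|\le\langle X^\circ,EX^\circ\rangle^{1/2}+6\eta\le\big(|E(u,v;u,v)|+12\eta\big)^{1/2}+6\eta.\tag{F.2}$$

We now use positivity twice, as in the Hessian argument of [3]. By (F.1) and (2.1), $E(v,v;v,v)=O(\eta)$. So (F.2) gives $E(a,b;v,v)=O(\eta^{1/2})$. By (F.1) and (2.1) again, $E(u,v;u,v)=O(\eta^{1/2})$. So (F.2) gives $E(a,b;u,v)=O(\eta^{1/4})$.

Lemma A.3 yields $\|\Pi E^\sharp\Pi\|\lesssim\eta^{1/4}$. Since $T-2H^\sharp$ is within $\delta$ of $G+2E^\sharp$, Lemma A.2 gives
$$\sum_l\operatorname{dist}(\Pi B_l,\mathcal U_3)^2\lesssim\eta^{1/4}.\tag{F.3}$$

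**Stage 2: the block $\mathcal H(W)$.** Like [9], this stage takes spans of slices of the moment tensor. Here the slices are random and the matrices are arbitrary.

If $m=0$, put $\mathcal U_4=\{0\}$ and skip this stage. Otherwise identify $W$ with $\mathbb R^m$, and replace $T$, $G$ and $B_l$ by $T_W$, $G_W$ and $P_WB_lP_W$. The hypotheses on $T$ and $G$ are preserved. Put $\mathcal B=\operatorname{span}\{B_l\}$. In this stage, $\lesssim$ and $O(\cdot)$ allow a factor $C(dm)^C$.

Draw $s=Cd^4$ standard Gaussian vectors $z_1,\dots,z_s$, and $t=Cd^2s$ further blocks of $d+1$ such vectors, all independent. Let $Y$ be the span of the vectors $T(g\circ g')g''$, where $g,g',g''$ range over all drawn vectors. Put
$$\mathcal U_4=\mathcal H(Y)+\operatorname{span}\{T(z_iz_i^\top):i\le s\}.$$
Its dimension is at most $Cd^C$.

With probability at least $0.99$, all drawn vectors have length $O(1)$. The applications of Lemma A.5 below fail with total probability at most $Cd^4/s+Csd^2/t$, which we make smaller than $0.05$. Let $v\perp Y$ be any unit vector, and let $z\in\{z_1,\dots,z_s\}$.

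*Step 1.* Put $N_z=\{Bz:B\in\mathcal B\}^\perp$, which has codimension at most $d$. In each block, choose a linear combination $a\in N_z$ with a unit coefficient vector that depends only on the projections of the block on $N_z^\perp$. Given $z$, these $t$ vectors are independent and standard Gaussian on $N_z$.

Put $B^{z,v}=\sum_l(z^\top B_lv)B_l$. Since $v\perp Y$, we have $T(a,a;z,v)=0$. Since $a\in N_z$, (2.1) gives
$$a^\top B^{z,v}a=\mathcal SG(a,a;z,v)=O(\delta).$$
Apply Lemma A.5 to the quadratic forms of $\mathcal B$ restricted to $N_z$. It gives $\|P_{N_z}B^{z,v}P_{N_z}\|\lesssim\delta$, and hence $\sigma_{2d+1}(B^{z,v})\lesssim\delta$.

Let $P$ be the projection on a fixed $2d$-core of $\mathcal B$. It has rank at most $2d^2$, and by Lemma 2.1,
$$\|B^{z,v}-PB^{z,v}P\|_F\lesssim\delta.\tag{F.4}$$

*Step 2.* Put $K_l=PB_lP$. An orthogonal recombination of the $B_l$ leaves $G$ and $B^{z,v}$ unchanged, so we may assume that the matrices $B_l-K_l$ are orthogonal. Let $\mathcal I=\{l:\|B_l-K_l\|_F\le\sqrt\delta\}$. By (F.4),
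$$z^\top B_lv=O(\sqrt\delta)\quad\text{for }l\notin\mathcal I .$$
Also $3\sum_l(z^\top B_lz)(z^\top B_lv)=\mathcal SG(z,z;z,v)=O(\delta)$. Therefore the cubic
$$f_v(x)=\sum_{l\in\mathcal I}(x^\top K_lx)(x^\top K_lv)$$
is $O(\sqrt\delta)$ at $z_1,\dots,z_s$. This cubic depends linearly on $Pv$, so it lies in a fixed space of dimension at most $2d^2$. Lemma A.5 gives $\|\tilde f_v\|_{HS}\lesssim\sqrt\delta$.

Evaluating $f_v$ at $v$ gives $v^\top K_lv=O(\delta^{1/4})$ for $l\in\mathcal I$. Differentiating $f_v$ at $z$ in the direction $v$ gives
$$\sum_{l\in\mathcal I}\big\{2(z^\top K_lv)^2+(z^\top K_lz)(v^\top K_lv)\big\}=O(\sqrt\delta).$$
So $z^\top K_lv=O(\delta^{1/8})$ for $l\in\mathcal I$. Altogether, $z^\top B_lv=O(\delta^{1/8})$ for every $l$ and every unit $v\perp Y$. This means that
$$\operatorname{dist}(B_lz_i,Y)\lesssim\delta^{1/8}\quad\text{for all }l\text{ and }i.\tag{F.5}$$

*Step 3.* Let $X\in\mathcal H(W)$ be a unit matrix orthogonal to $\mathcal U_4$. Then
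$$0=\langle X,T(z_iz_i^\top)\rangle=z_i^\top G(X)z_i+2\sum_l(B_lz_i)^\top X(B_lz_i)+O(\delta).$$
Since $P_YXP_Y=0$, (F.5) gives $z_i^\top G(X)z_i=O(\delta^{1/8})$. As $G(X)\in\mathcal B$, Lemma A.5 yields $\|G(X)\|_F\lesssim\delta^{1/8}$. Thus $\ell(G,\mathcal U_4)\lesssim\delta^{1/8}$.

**Conclusion.** Return $\hat{\mathcal V}=\mathcal U_3+\mathcal U_4$. In the original notation, $B_l=\Pi B_l+P_WB_lP_W$. Combining (F.3), Step 3 and $m\le649d\eta^{-4}$, we obtain
$$\ell(G,\hat{\mathcal V})\le Cd^C\big(\eta^{1/4}+\eta^{-C_1}\delta^{1/8}\big)$$
for an absolute constant $C_1\ge1$. Choose $\eta=\delta^{1/(16C_1)}$ and apply Lemma 2.4(a). The total failure probability is below $1/4$.

Forming $\hat T$ takes $Cqp^4$ operations. The remaining steps are linear algebra in dimension at most $p^2$ and take $Cd^Cp^6$ operations. ∎
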